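# How Much Kernel Noise Can Data Perturbation Hide? The Exact Limit for Smooth Periodic Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel smoothing adds independent noise of size $h$ to the data, and moment matching moves the data beforehand to offset this noise. We ask how large $h$ can be if the $n$ moved and noisy observations are to be indistinguishable, in total variation, from a random sample from the unknown population. The question is answered for densities on the $d$-dimensional torus that are bounded below and whose square roots lie in a Sobolev ball of smoothness $s>\max(2,d/2)$. The kernel is any symmetric density with identity covariance, and $h\to0$. The critical bandwidth is shown to be $n^{-(d+4)/(8s+4d)}$, whereas noise added to unmoved data is detected beyond $n^{-1/4}$. The least worst-case distance over all ways of moving the data is found up to $o(1)$, with explicit constants, and it is attained by tapered matching of trigonometric sample moments. Finally, on the circle, we determine how the critical bandwidth grows when a vanishing fraction of the records is withheld.

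KEY WORDS: Kernel density estimate, Sample moment matching, Perturbation technique, Data masking, Total variation, Pinsker constant

## 1 Introduction

Let $X^n=(X_1,\ldots,X_n)$ be a random sample from a density $f$. The kernel density estimate (KDE) with kernel $K$ and bandwidth $h$ is the conditional density of $X+h\epsilon$, where $X$ is drawn from the data and $\epsilon$ from $K$. The noise distorts the sample moments. Maity and Sengupta proposed to use $\Phi(X)+h\epsilon$ instead, with a data-dependent map $\Phi$ that restores a fixed number of moments to high accuracy. They gave two motives. One, due to Efron and Tibshirani (1996), is that matching moments should permit a much wider window. The other is that the smoothed data should remain a faithful description of the original, as survey practice requires.

Both motives lead to one question: how wide can the window be if *every* statistic is to keep its sampling distribution? To make this precise, call any possibly randomized map $\Phi=(\Phi_1,\ldots,\Phi_n)$ of the whole sample a *perturbation*, and put
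$$Y_i=\Phi_i(X^n)+h\epsilon_i,\qquad 1\le i\le n. \tag{1}$$
The $\epsilon_i$ are independent draws from $K$, independent of $X^n$ and $\Phi$. Thus $Y^n$ contains one draw from each component of the perturbed KDE. For a class $\mathcal F$ of densities, define the *visibility* of the noise by
$$\delta_n(h)=\inf_\Phi\ \sup_{f\in\mathcal F}\ \mathrm{TV}\big(\mathcal L_f(Y^n),\,f^{\otimes n}\big). \tag{2}$$
If the distance in (2) tends to zero, an analyst may treat $Y^n$ as genuine data. Every test keeps its asymptotic size and power, and every confidence set keeps its asymptotic coverage.

Without perturbation the moments shift by order $h^2$, so the noise is detected once $nh^4\to\infty$. We show that much more can be hidden. For periodic densities that are bounded below, with $\sqrt f$ in a Sobolev ball of smoothness $s>\max(2,d/2)$,
$$\delta_n(h)=\Pr\big(|Z|\le C_*h^2n^{(d+4)/(4s+2d)}\big)+o(1).$$
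Here $Z$ is standard normal, $C_*$ is explicit, $h\to0$, and $K$ is symmetric with identity covariance. Moments play no part in the definition (2), yet a moment matching perturbation attains the limit.

Earlier corrections of the KDE were judged by their moments or by their estimation error. These include the variance correction of Jones (1991), the reweighting of Hall and Presnell (1999), and the data sharpening of Choi and Hall (1999) and Hall and Minnotte (2002). See also Hjort (2026). In disclosure control, Kim (1986) and Fuller (1993) combine noise with transformations that restore features such as means and covariances, and Burridge (2003) preserves the sufficient statistics of a parametric model. We know of no earlier result on (2) for a nonparametric class.

The closest work is that on sample amplification by Axelrod, Garg, Sharan and Valiant (2020) and Axelrod, Garg, Han, Sharan and Valiant (2024). They ask how many observations can be added to a sample without detection, and for nonparametric classes they obtain orders of magnitude. We take from them the total variation criterion and the idea of proving impossibility through Bayes estimation. In our problem the sample size does not increase, and the obstacle is noise that the statistician cannot see in advance. Our optimal weights and least favorable prior have the form found by Pinsker (1980).

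Section 2 describes the perturbation and section 3 states the results. All proofs are in the Appendix.

## 2 Method

The sample space is $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. Addition in (1) is modulo $2\pi$. The role of the powers is played by $e_k(x)=e^{ik\cdot x}$, $k\in\mathbb Z^d$. Write $\hat u_k$ for the Fourier coefficients of a function or measure $u$, and $|u|_s^2=\sum|k|^{2s}|\hat u_k|^2$. Let $\mathcal P_N$ be the space of real trigonometric polynomials with frequencies $|k|\le N$, and let $\Pi_N$ be the Fourier projection on these frequencies.

Throughout, $h=h_n\to0$, and $K$ is a symmetric density on $\mathbb R^d$ with identity covariance. Its characteristic function $\chi$ is real, with $0\le1-\chi(\xi)\le|\xi|^2/2$. As $h|k|\to0$,
$$\psi_k:=-\log\chi(hk)=\tfrac12h^2|k|^2(1+o(1)).$$
The noise multiplies the $k$th moment by $e^{-\psi_k}$. We shall multiply it beforehand by $e^{w_k\psi_k}$, where $w_k=w(|k|/N)$. The *taper* $w:[0,\infty)\to[0,1]$ is a Lipschitz function that equals $1$ near zero and $0$ on $[1,\infty)$.

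For $x=(x_1,\ldots,x_n)\in\mathbb T^n$, let $P_x$ be the empirical measure and let $\|u\|_x^2=\int|u|^2dP_x$. Define
$$\kappa=\sum_{0<|k|\le N}\frac{w_k\psi_k}{|k|^2}e_k,\qquad J_x=\nabla\kappa*P_x,\qquad T_xp=\Pi_{2N}(pP_x)\quad(p\in\mathcal P_{2N}).$$
The operator $T_x$ is the sample moment matrix, since $\langle T_xp,p\rangle=\|p\|_x^2$. Fix a smooth function $\varphi$ that vanishes on $(-\infty,1/2]$ and equals $1/u$ for $u\ge1$. The *perturbation algorithm* is as follows.

1. For a configuration $x$, form the polynomial vector field $V_x=n\varphi(nT_x)J_x$, coordinate by coordinate. If the eigenvalues of $T_x$ are at least $1/n$, this is the solution of the linear moment equations $T_xV_x=J_x$.
2. Starting from $x(0)=X^n$, solve $\dot x_i(t)=V_{x(t)}(x_i(t))$, $1\le i\le n$, for $0\le t\le1$.
3. Set $\Phi_i^*(X^n)=x_i(1)$, and form $Y^n$ by (1).

The system in step 2 is smooth on a compact space, so its solution exists. Step 1 is the trigonometric counterpart of the linear systems of Maity and Sengupta. Step 2 replaces their truncated Taylor series by a flow, which resembles the particle method of Degond and Mustieles (1990) run backwards in time.

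**Lemma 1.** *If the eigenvalues of $T_{x(t)}$ are at least $1/n$ for $0\le t\le1$, then*
$$E\Big(\frac1n\sum_{i=1}^ne_k(Y_i)\,\Big|\,X^n\Big)=\chi(hk)^{1-w_k}\,\frac1n\sum_{i=1}^ne_k(X_i),\qquad |k|\le N. \tag{3}$$

In particular, the perturbed KDE then matches exactly every sample moment for which $w_k=1$.

## 3 Results

Fix $s>\max(2,d/2)$, $L>0$ and $0<a<1$, and let
$$\mathcal F=\big\{f:\ f\text{ is a density on }\mathbb T,\ \ f\ge a,\ \ |\sqrt f|_s\le L\big\}.$$
Let $\omega_d$ be the area of the unit sphere in $\mathbb R^d$, with $\omega_1=2$. Put $G(\sigma)=\Pr(|Z|\le\sigma/2)$, which is the total variation distance between $N(0,1)$ and $N(\sigma,1)$. We treat in turn (i) the performance of the algorithm, (ii) its optimality, and (iii) the effect of withholding records.

### 3.1 Moment Matching and Visibility

The degree $N=N_n$ is required to satisfy
$$h^4N^{d+4}=O(1),\qquad n=O(N^{2s+d}),\qquad N^d\le\sqrt n/\log^3n\ \text{ for large }n. \tag{4}$$
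These conditions imply $hN\to0$. Since $s>d/2$, the last two hold when $N\asymp n^{1/(2s+d)}$.

**Proposition 1.** *Assume (4). With probability tending to one, uniformly over $\mathcal F$, the identity (3) holds and the root mean square displacement of the data by $\Phi^*$ is $O(h^2N)=o(h)$.*

Thus polynomially many moments are matched exactly, by moving the data much less than the noise does. The next result controls the whole joint law.

**Theorem 1.** *Assume (4), and let $\Lambda=\sup_{u>0}u^{2-s}(1-w(u))$. The output of the algorithm satisfies*
$$\sup_{f\in\mathcal F}\mathrm{TV}\big(\mathcal L_f(Y^n),f^{\otimes n}\big)\le G(\sigma_n(w,N))+o(1),$$
*where*
$$\sigma_n^2(w,N)=h^4\Big\{n\Lambda^2L^2N^{4-2s}+\frac{\omega_d}2N^{d+4}\int_0^1w(u)^2u^{d+3}\,du\Big\}. \tag{5}$$

The first term in (5) comes from the moments that are not fully matched, which have the wrong mean. The second comes from those that are matched. They carry both the sampling error and the new noise, so they have the wrong variance. Matching too many moments therefore has a cost, even when the moment equations can be solved.

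### 3.2 Optimality Among All Perturbations

Define
$$N_*=\Big\{\frac{2(s+d+2)(2s+d)}{\omega_d(s-2)}L^2n\Big\}^{1/(2s+d)},\qquad \sigma_{n*}^2=\frac{\omega_d(s-2)}{2(d+4)(s+d+2)}\,h^4N_*^{d+4}.$$

**Theorem 2.** *For the class $\mathcal F$ and every sequence $h\to0$,*
$$\delta_n(h)=G(\sigma_{n*})+o(1).$$
*In particular, $\delta_n(h)\to0$ if and only if $h\,n^{(d+4)/(8s+4d)}\to0$, and $\delta_n(h)\to1$ if and only if this quantity tends to infinity. When $\sigma_{n*}$ is bounded, the infimum is attained up to $o(1)$ by the algorithm with $N=N_*$ and*
$$w_\tau(u)=\min\{1,(1+\tau)(1-u^{s-2})_+\},$$
*where $\tau=\tau_n\to0$ sufficiently slowly.*

Three consequences may be noted. Firstly, for $d=1$ the critical bandwidth is $n^{-5/(8s+4)}$. Noise at the usual KDE bandwidth $h\asymp n^{-1/5}$ can therefore be made invisible if and only if $s>21/8$.

Secondly, the shape of the taper matters little. Let $w$ approach the indicator of $[0,1]$, which corresponds to plain moment matching, and minimize (5) over $N$. The result approaches $\{(2-y)/y^2\}^y\sigma_{n*}^2$, where $y=(2s-4)/(2s+d)$. The logarithm of this factor is at most $y(1-y)+2y\log(1/y)\le1/4+2/e<1$. A nearly rectangular taper thus loses less than a factor $e^{1/4}<1.29$ in bandwidth.

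Thirdly, the critical order can be reached without knowing $s$, $L$ or $a$. Fix a taper and $\beta>0$, and take the largest $N$ with $h^4N^{d+4}\le\beta$ and $N^d\le\sqrt n/\log^3n$. Whenever $\delta_n(h)\to0$, condition (4) holds and the first term of (5) vanishes. The limiting distance is then at most $G\big(\sqrt{\beta\omega_d/(2d+8)}\big)$, which is as small as we please.

### 3.3 Withholding Records

Suppose that only $m=(1-\alpha)n$ records are released, with $\Phi_1,\ldots,\Phi_m$ still computed from all $n$ observations. Define $\delta_{n,m}(h)$ as in (2), with target $f^{\otimes m}$.

**Theorem 3.** *Let $d=1$, $0\le\alpha=\alpha_n\to0$, $h\to0$, and*
$$h_*=n^{-1/(2s)}\max\{\alpha,\ n^{-1/(4s+2)}\}^{(s-2)/(2s)}.$$
*Then $\delta_{n,m}(h)\to0$ if $h/h_*\to0$, and $\delta_{n,m}(h)\to1$ if $h/h_*\to\infty$.*

Withholding up to $n^{1-1/(4s+2)}$ records leaves the order of the critical bandwidth unchanged. Beyond that number, the critical bandwidth grows as a power of the fraction withheld.

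### 3.4 Conclusions and Other Issues

Over $\mathcal F$, moment matching widens the window that can go undetected by a power of $n$, and no other treatment of the data does asymptotically better. The limit arises because the sample moments of a genuine sample already give the Bayes estimate of a randomly chosen density. Fresh noise makes that estimate worse, and no advance processing can compensate for the loss.

The results concern periodic densities bounded away from zero, and trigonometric moments. Power moments on the line, where the tails matter, are not covered. Invisibility is a guarantee of fidelity, and it does not by itself give a privacy guarantee such as differential privacy.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *Proc. 37th ICML*.

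Burridge, J. (2003). Information preserving statistical obfuscation. *Statist. Comput.* 13, 321–327.

Choi, E. and Hall, P. (1999). Data sharpening as a prelude to density estimation. *Biometrika* 86, 941–947.

Degond, P. and Mustieles, F.-J. (1990). A deterministic approximation of diffusion equations using particles. *SIAM J. Sci. Statist. Comput.* 11, 293–310.

Efron, B. and Tibshirani, R. (1996). Using specially designed exponential families for density estimation. *Ann. Statist.* 24, 2431–2461.

Fuller, W. A. (1993). Masking procedures for microdata disclosure limitation. *J. Official Statist.* 9, 383–406.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

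Hall, P. and Minnotte, M. C. (2002). High order data sharpening for density estimation. *J. Roy. Statist. Soc. B* 64, 141–157.

Hall, P. and Presnell, B. (1999). Density estimation under constraints. *J. Comput. Graph. Statist.* 8, 259–277.

Hjort, N. L. (2026). Performance of Efron and Tibshirani's semiparametric density estimator. arXiv:2603.14961.

Jones, M. C. (1991). On correcting for variance inflation in kernel density estimation. *Comput. Statist. Data Anal.* 11, 3–15.

Kim, J. J. (1986). A method for limiting disclosure in microdata based on random noise and transformation. *Proc. ASA Section on Survey Research Methods*.

Maity, A. and Sengupta, D. A perturbation technique for sample moment matching in kernel density estimation.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 120–133.

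## 4 Appendix

Constants $C$ and all limits are uniform in $f\in\mathcal F$ and $t\in[0,1]$, and $n$ is taken large.

### A.1. Proof of Lemma 1.

Put $H=-\Delta\kappa=\sum w_k\psi_ke_k$, so that $-\operatorname{div}J_x=H*P_x$. While $T_xV_x=J_x$, we have for $|k|\le N$
$$\frac d{dt}\int e_k\,dP_x=\int\nabla e_k\cdot V_x\,dP_x=\int\nabla e_k\cdot J_x=\int e_k\,(H*P_x)=w_k\psi_k\int e_k\,dP_x.$$
By time $t$ the $k$th moment has been multiplied by $e^{tw_k\psi_k}$. The noise then multiplies it by $e^{-\psi_k}$. ∎

### A.2. Proof of Proposition 1.

We first record estimates that will be used again. Write $\|u\|_A=\sum|\hat u_k|$, and fix $0<\gamma<\min(1,s-d/2)$. Since $s>d/2$, the Sobolev space $H^s$ is an algebra, and composition with a smooth function preserves its bounded sets. For $u$ in such a set,
$$\sum|k|^\gamma|\hat u_k|\le C,\qquad \|u-\Pi_Nu\|_2+N^{-1}\|\nabla(u-\Pi_Nu)\|_2\le CN^{-s}. \tag{A1}$$
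For $p\in\mathcal P_N$ we have $\|p\|_\infty\le\|p\|_A\le CN^{d/2}\|p\|_2$. We also have Bernstein's inequality $\|\nabla p\|\le CN\|p\|$, in $L^2$ and in $L^\infty$.

Put $\rho=N^{d/2}n^{-1/2}\log n$ and $\eta=\log^{-2}n$. By (4),
$$N^{-s}\le C\rho,\qquad N^{d/2}\rho\le\eta,\qquad N^{-\gamma}\le C\eta.$$
Let $x$ be a sample from a density $g\ge3a/4$ that lies in a fixed bounded subset of $H^s$. Let $\Omega$ be the event that the Fourier coefficients of $P_x-g$ with $|k|\le4N$ all have modulus at most $n^{-1/2}\log n$. By Hoeffding's inequality, $\Pr(\Omega^c)$ decays faster than any power of $n$.

Put $\tilde g=g+\Pi_{4N}(P_x-g)$, so that $T_xp=\Pi_{2N}(\tilde gp)$. On $\Omega$,
$$\|\tilde g-g\|_2\le C\rho,\qquad\|\tilde g-g\|_A\le C\eta,\qquad \|J_x\|_A\le Ch^2\sum_{|k|\le N}|k|\,|\hat{\tilde g}_k|\le Ch^2N\eta. \tag{A2}$$
In particular, the spectrum of $T_x$ lies in a fixed interval $[a/2,C_0]$.

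Now take $g=f$ and start the flow in $\Omega$. As long as the spectrum stays in $[a/4,2C_0]$, the calculation in A.1 shows that the bound on $\|J_x\|_A$ persists, up to a factor $2$. Hence $\|V_x\|_2\le Ch^2N\eta$. For $p\in\mathcal P_{2N}$ with $\|p\|_2=1$,
$$\Big|\frac d{dt}\|p\|_x^2\Big|\le2\|V_x\|_\infty\|p\|_x\|\nabla p\|_x\le Ch^2N^{2+d/2}\eta\le C\eta.$$
The spectrum therefore cannot leave $[a/4,2C_0]$ before time $1$, and Lemma 1 applies. The root mean square displacement is at most $\int_0^1\|V_x\|_x\,dt\le Ch^2N$. ∎

### A.3. Two Auxiliary Lemmas.

**Lemma 2.** *Let $b$ be a smooth vector field on $\mathbb T^n$ with flow $\Phi^t$. Let $\pi_t$, $0\le t\le1$, be positive probability densities, smooth in $(t,x)$, and put*
$$\Psi_t=-\{\partial_t\pi_t+\operatorname{div}(b\pi_t)\}/\pi_t.$$
*Suppose that, under each $\pi_t$, the variable $\Psi_t$ can be coupled with $Z$ so that $E|\Psi_t-\sigma_tZ|\le\beta$, where $0\le\sigma_t\le\sigma$. Then the image of $\pi_0$ under $\Phi^1$ is within $G(\sigma)+o(1)$ of $\pi_1$ in total variation. The term $o(1)$ depends only on $\beta$ and vanishes as $\beta\to0$.*

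*Proof.* For a Borel set $A$, let $p(t)=\pi_t(\Phi^tA)$. Liouville's formula gives $p'(t)=-E_{\pi_t}(\Psi_t1_{\Phi^tA})$.

Let $z(p)$ be the standard normal quantile, and let $I(p)$ be the normal density at $z(p)$. For any event $B$ of probability $p$ we have $|E(Z1_B)|\le I(p)$, the extreme cases being half-lines. Hence $|p'|\le\sigma I(p)+\beta$.

Let $\bar p$ be $p$ clipped to $[\tau,1-\tau]$. Since $z'=1/I$, the function $z(\bar p(t))$ is Lipschitz with constant $\sigma+\beta/I(\tau)$. An interval of length $l$ has normal probability at most $G(l)$. Therefore
$$|p(1)-p(0)|\le G(\sigma+\beta/I(\tau))+2\tau\le G(\sigma)+\beta/I(\tau)+2\tau.$$
Take the supremum over $A$ and the infimum over $\tau$. ∎

**Lemma 3.** *Let $X_1,\ldots,X_n$ be iid, with a law depending on $n$. Let $U$ be symmetric with $EU(x,X_1)=0$ for all $x$, and let $E\ell(X_1)=0$. Let $\mathcal U$ be the operator with kernel $U$ on $L^2$ of this law. Suppose that $\varsigma^2=2EU(X_1,X_2)^2+nE\ell(X_1)^2$ is bounded, and that*
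$$\|\mathcal U\|\to0,\qquad\|U\|_\infty=o(\sqrt n),\qquad\|\ell\|_\infty\to0.$$
*Then $S=n^{-1}\sum_{i\ne j}U(X_i,X_j)+\sum_i\ell(X_i)$ can be coupled with $Z$ so that $E|S-\varsigma Z|\to0$.*

*Proof.* We follow Hall (1984). The variable $S$ is the sum of the martingale differences $M_j=\ell(X_j)+2n^{-1}\sum_{i<j}U(X_i,X_j)$. Let $U_2$ be the kernel of $\mathcal U^2$. The conditional variances add up to
$$nE\ell^2+\frac4n\sum_j\sum_{i<j}(\mathcal U\ell)(X_i)+\frac4{n^2}\sum_j\sum_{i,i'<j}U_2(X_i,X_{i'}).$$
This sum has mean $\varsigma^2+o(1)$. Its second term has variance at most $C\|\mathcal U\|^2nE\ell^2$. In the third term, the part with $i\neq i'$ has variance at most $C\|\mathcal U\|^2EU^2$, and the part with $i=i'$ has variance at most $Cn^{-1}\|U\|_\infty^2EU^2$. All three bounds vanish. Also,
$$\sum_jEM_j^4\le C\|\ell\|_\infty^2\,nE\ell^2+Cn^{-1}\|U\|_\infty^2EU^2\to0.$$
The martingale central limit theorem applies along every subsequence on which $\varsigma$ converges. Bounded second moments turn weak convergence into the stated coupling. ∎

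### A.4. Proof of Theorem 1.

*Step 1: a path of product laws.* Let $N_1=N\log n$, so that $hN_1\to0$. Define a trigonometric polynomial $g_t$ with coefficients $e^{t\psi_k}\hat f_k$ for $|k|\le N_1$, and $\hat f_k$ for $N_1<|k|\le n$. The $g_t$ are bounded in $H^s$ and $\|g_t-f\|_A\to0$. Hence they are densities with $g_t\ge3a/4$.

Let $K_h$ be the law of $h\epsilon$ on $\mathbb T$. By (4), $nh^4N^{4-2s}=O(1)$, and so
$$\|g_0-f\|_2^2+\|g_1*K_h-f\|_2^2\le Cn^{-2s}+Ch^4N_1^{4-2s}=o(1/n).$$
For any density $f'$, the Hellinger bound gives $\mathrm{TV}(f^{\otimes n},f'^{\otimes n})\le\sqrt{n/a}\,\|f-f'\|_2$. Adding noise cannot increase total variation. It therefore suffices to verify the hypothesis of Lemma 2 for $\pi_t=g_t^{\otimes n}$ and $b_i(x)=V_x(x_i)$, with $\sigma=\sigma_n(w,N)+o(1)$ and $\beta\to0$.

Fix $t$ and write $g=g_t$. Put $F_x=V_x-J_x/g$ and $u_i(x)=F_x(x_i)$. Since $\nabla\kappa(0)=0$, we have $J_x(x_i)=n^{-1}\sum_{j\ne i}\nabla\kappa(x_i-x_j)$. Consequently $\Psi_t=S-\sum_iR_i$, where
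$$S=\sum_i\frac{n^{-1}\sum_{j\ne i}H(x_i-x_j)-\partial_tg(x_i)}{g(x_i)},\qquad R_i=\frac{\operatorname{div}_{x_i}\{g(x_i)u_i(x)\}}{g(x_i)}.$$

*Step 2: the main term.* Put $B=\partial_tg-H*g$. Then $S$ has the form in Lemma 3, with $U$ the symmetrization of $U_0$, where
$$U_0(y,y')=\frac{H(y-y')-H*g(y)}{g(y)},\qquad \ell=-\frac{B+n^{-1}H*g}{g}.$$
Under $g$, the kernel $U_0$ is centered in each variable and $\ell$ is centered. We have
$$\|H\|_2=O(1),\qquad \|H*g\|_2\le Ch^2,\qquad\|\mathcal U\|\le Ch^2N^2\to0,$$
and $\|U\|_\infty\le Ch^2N^{d+2}\le CN^{d/2}=o(\sqrt n)$. Moreover,
$$2EU^2=\|H\|_2^2+\iint H(y-y')^2\,\frac{g(y')}{g(y)}\,dy\,dy'+o(1).$$
The double integral equals $\sum_l\widehat{(H^2)}_l\,\hat g_l\,\widehat{(1/g)}_{-l}$. Each $\widehat{(H^2)}_l=\sum_k\hat H_k\hat H_{k-l}$ is bounded by $\|H\|_2^2$. For fixed $l$ it equals $\|H\|_2^2+o(1)$, by the continuity of $w$. By (A1) the series has uniformly small tails, and $\sum_l\hat g_l\widehat{(1/g)}_{-l}=1$. Thus
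$$2EU^2=2\|H\|_2^2+o(1)=\frac{\omega_d}2h^4N^{d+4}\int_0^1w(u)^2u^{d+3}\,du+o(1). \tag{A3}$$

For the linear part, put $\mu(\xi)=(1-w(|\xi|))|\xi|^2\le\Lambda|\xi|^s$, and let $\mathcal M$ be the Fourier multiplier $\mu(k/N)$. The coefficients of $B$ are $(1-w_k)\psi_ke^{t\psi_k}\hat f_k$ for $|k|\le N_1$, and zero otherwise. Hence
$$\|B-\tfrac12h^2N^2\mathcal Mf\|_2=o(h^2N^{2-s}).$$

For $|\zeta|\le|\xi|$, the quantity $|\mu(\xi+\zeta)-\mu(\xi)-\mu(\zeta)|$ is at most $C|\xi||\zeta|$. It vanishes for $\xi$ near zero, because $w=1$ there. It is therefore at most $C|\xi|^s|\zeta|^\gamma$. With $r=\sqrt f$, Young's inequality and (A1) give
$$\|\mathcal M(r^2)-2r\mathcal Mr\|_2\le CN^{-s-\gamma}.$$
Since $\|\mathcal Mr\|_2\le\Lambda LN^{-s}$ and $g/r^2\to1$ uniformly,
$$nE\ell^2\le nh^4\Lambda^2L^2N^{4-2s}+o(1). \tag{A4}$$
Finally, $\|B\|_\infty\le CN_1^{d/2}\|B\|_2\le CN_1^{d/2}n^{-1/2}$, so $\|\ell\|_\infty\to0$. Lemma 3 applies, and (A3) and (A4) give $\varsigma\le\sigma_n(w,N)+o(1)$. The conclusion is uniform, since the argument holds along any sequence of pairs $(f,t)$.

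*Step 3: the remainder.* It remains to show that $E(\sum_iR_i)^2\to0$. For $i\ne j$, integration by parts in $x_i$ and then in $x_j$ gives $ER_iR_j=E\operatorname{tr}(D_{x_j}u_i\,D_{x_i}u_j)$.

Let $DF_x$ be the derivative of the function $F_x$ in its argument. Let $\partial$ range over the derivatives in the $nd$ coordinates of the parameter $x$. The chain rule gives
$$E\Big(\sum_iR_i\Big)^2\le Cn\,E\big\||DF_x|+|F_x||\nabla g|\big\|_x^2+Cn\sum_\partial E\|\partial F_x\|_x^2. \tag{A5}$$
The integrands are bounded by a power of $n$. Indeed, $g\in\mathcal P_n$, and the map $T\mapsto n\varphi(nT)$ is $Cn^2$-Lipschitz in the Hilbert–Schmidt norm. We may therefore restrict to the event $\Omega$ of A.2. There $V_x=T_x^{-1}J_x$, and the norms $\|\cdot\|_x$ and $\|\cdot\|_2$ are equivalent on $\mathcal P_{2N}$.

Let $q=\Pi_N(1/g)$ and $z=q-1/g$. For $p\in\mathcal P_N$, the product $qp$ lies in $\mathcal P_{2N}$, so
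$$T_x^{-1}p-p/g=T_x^{-1}\Pi_{2N}\{(1-q\tilde g)p\}+zp. \tag{A6}$$
By (A1) and (A2), both $1-q\tilde g$ and $z$ are $O(\eta)$ in $L^\infty$ and $O(\rho)$ in $L^2$.

Apply (A6) to the coordinates of $J_x$. We get $F_x=F^0+zJ_x$, where $F^0$ has degree at most $2N$ and $\|F^0\|_2\le Ch^2N\eta\rho$. It follows that $\|F_x\|_\infty+\|V_x\|_\infty\le Ch^2N\eta$. Split $\nabla g$ into $\nabla\Pi_Ng$, which is bounded by $CN$, and the rest. Then
$$\big\||DF_x|+|F_x||\nabla g|\big\|_x\le Ch^2N\eta\,\big\{N\rho+N\|z\|_x+\|\nabla z\|_x+\|\nabla(g-\Pi_Ng)\|_x\big\}.$$
The functions inside the braces are not random. By (A1), the expression in braces has mean square at most $CN^2\rho^2$. The contribution of $\Omega$ to the first term of (A5) is thus at most
$$Cnh^4N^4\eta^2\rho^2=Ch^4N^{d+4}\log^{-2}n\to0.$$

For the second term, differentiate $T_xV_x=J_x$ to get
$$\partial F_x=(T_x^{-1}\partial J_x-\partial J_x/g)-T_x^{-1}(\partial T_x)V_x.$$
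Here $\|\partial J_x\|_2\le Ch^2N^{2+d/2}/n$, and (A6) gains a factor $\eta$ for the expression in parentheses.

For $p,p'\in\mathcal P_{2N}$, the number $\langle(\partial T_x)p',p\rangle$ is $n^{-1}$ times a partial derivative of $pp'$ at one data point. Hence
$$\|(\partial T_x)V_x\|_2\le Cn^{-1}N^{1+d/2}\|V_x\|_\infty.$$
Together these bounds give $\|\partial F_x\|_x\le C\eta h^2N^{2+d/2}/n$. The contribution of $\Omega$ to the second term of (A5) is at most $C\eta^2h^4N^{d+4}\to0$. ∎

### A.5. A Lower Bound for Arbitrary Perturbations.

**Proposition 2.** *Let $m=(1-\alpha)n$ with $0\le\alpha\to0$. Let $v\ge0$ be bounded and piecewise continuous on $[0,1]$, zero beyond $1$, with $\int v>0$. For $k\ne0$ put $v_k=\nu\,v(|k|/N)$, where $0<\nu=\nu_n\le1$. Suppose that*
$$N\to\infty,\quad hN\to0,\quad N^d=o(n),\quad\nu h^4N^{d+4}=O(1),\quad\limsup\frac1{4n}\sum|k|^{2s}v_k<L^2,$$
*and that*
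$$\sum(h^2|k|^2-\alpha)_+^2\,\frac{v_k}{2(v_k+2)}\to\sigma^2\in(0,\infty).$$
*Then $\liminf\delta_{n,m}(h)\ge G(\sigma)$.*

*Proof.* Sums run over those $k$ with $v_k>0$. Use the real orthonormal functions $\phi_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$. They satisfy $\phi_k^2+\phi_{-k}^2=2$ and $E\phi_k(x+h\epsilon)=\chi(hk)\phi_k(x)$. Put
$$c_k=(h^2|k|^2-\alpha)_+\frac{v_k}{2(v_k+2)}.$$
Then $c_k=c_{-k}\le C\nu h^2N^2$ and $\sum c_k\le CN^{d/2}$. Also,
$$\sum c_k^2(2+4/v_k)=\sum c_k(h^2|k|^2-\alpha)\to\sigma^2. \tag{A7}$$

*Step 1: a prior.* Take independent $\theta_k\sim N(0,v_k)$, and put
$$p_\theta=n^{-1/2}\sum\theta_k\phi_k,\qquad f_\theta=e^{p_\theta}\Big/\int e^{p_\theta}.$$
The hypotheses give $\nu N^{2s+d}\le Cn$, so $n^{-1/2}\sum\sqrt{v_k}\le CN^{d/2-s}\to0$. By Jensen's inequality, $Ee^{\|p_\theta\|_A}\to1$. Since $\int e^{p_\theta}\ge1$, it follows that $E\|f_\theta\|_\infty=O(1)$ and $\|f_\theta-1\|_A=o_P(1)$.

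Young's inequality gives $|p^j|_s\le j^s\|p\|_A^{j-1}|p|_s$. Expanding the exponential, we get $|\sqrt{f_\theta}|_s\le(\frac12+o_P(1))|p_\theta|_s$. The variable $|p_\theta|_s^2$ has mean $n^{-1}\sum|k|^{2s}v_k$ and variance $O(N^{-d})$. Hence $\Pr(f_\theta\in\mathcal F)\to1$.

Let $X$ be a sample of size $n$ from $f_\theta$, let $X'$ consist of its first $m$ members, and let $Y$ be the output of an arbitrary perturbation. It suffices to find a test, which may use $\theta$, whose rejection probabilities at $Y$ and $X'$ differ by at least $G(\sigma)-o(1)$.

For a configuration $y$ of any size, put
$$\bar\phi_k=\int\phi_kf_\theta,\qquad z_k(y)=\sqrt n\Big(\int\phi_k\,dP_y-\bar\phi_k\Big),\qquad S(y)=\sum c_k\Big\{z_k(y)^2-\frac{2\theta_kz_k(y)}{v_k}\Big\}.$$

*Step 2: genuine samples.* We claim that, for a sample $y$ of size $m'\in\{m,n\}$ from $f_\theta$,
$$S(y)-\frac n{m'}\sum c_k\ \Rightarrow\ N(0,\sigma^2). \tag{A8}$$
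Condition on $\theta$. The covariance matrix $\Sigma_\theta$ of the $\phi_k$ under $f_\theta$ satisfies $\|\Sigma_\theta-I\|=o_P(1)$.

Write $\sum c_kz_k^2$ as a double sum over the observations. Its diagonal has mean $(n/m')\sum c_k(1-\bar\phi_k^2)=(n/m')\sum c_k+o_P(1)$ and variance $O(N^d/n)$. The rest of $S(y)$ has the form in Lemma 3, for sample size $m'$, with
$$U(x,x')=\frac n{m'}\sum c_k(\phi_k(x)-\bar\phi_k)(\phi_k(x')-\bar\phi_k),\qquad \ell=-\frac{2\sqrt n}{m'}\sum\frac{c_k\theta_k}{v_k}(\phi_k-\bar\phi_k).$$
Since $\max c_k^2/v_k\le CN^{-d}$, we have $\sum c_k^2\theta_k^2/v_k^2=\sum c_k^2/v_k+o_P(1)$. Thus $\varsigma^2=\sum c_k^2(2+4/v_k)+o_P(1)$. Also $\|\mathcal U\|=o_P(1)$, $\|U\|_\infty\le CN^{d/2}$ and $\|\ell\|_\infty=O_P(\sqrt{N^d/n})$. Lemma 3 and (A7) prove (A8).

*Step 3: changing the moments cannot appreciably lower $S$.* Put $D_k=z_k(Y)-z_k(X)$ and $\xi_k=z_k(X)-\theta_k/v_k$. Then
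$$S(Y)-S(X)=Q+2\sum c_kD_k\xi_k,\qquad Q=\sum c_kD_k^2.$$
The vector $D$ does not involve $\theta$, and is independent of $\theta$ given $X$. The vector $\xi$ is the gradient of the log posterior density of $\theta$. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives
$$E(\xi\xi^{\top}\mid X)=E(\Sigma_\theta\mid X)+\operatorname{diag}(1/v_k).$$
We have $\|\Sigma_\theta\|\le\|f_\theta\|_\infty$, and both $c_k$ and $c_k/v_k$ are at most $Ch^2N^2$. Therefore
$$E\Big\{\Big(\sum c_kD_k\xi_k\Big)^2\,\Big|\,X,D\Big\}\le CQh^2N^2\{1+E(\|f_\theta\|_\infty\mid X)\}.$$
It follows that
$$S(Y)-S(X)=Q+\sqrt Q\,o_P(1). \tag{A9}$$

*Step 4: the noise changes the moments.* Measure the clustering of a configuration by
$$\lambda(y)=N^{-d/2}\sup\{\|p\|_y:\ p\in\mathcal P_N,\ \|p\|_2=1\}.$$
For the genuine sample, $\lambda(X')^2\le N^{-d}\|\Pi_{2N}P_{X'}\|_A=O_P(N^{-d}+m^{-1/2})$. By Bernstein's inequality,
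$$|\lambda(Y)-\lambda(\Phi)|\le ChN\Big(m^{-1}\sum|\epsilon_i|^2\Big)^{1/2}=o_P(1).$$
Choose $\lambda_n\to0$ so that both $\lambda(X')$ and $|\lambda(Y)-\lambda(\Phi)|$ are at most $\lambda_n$ with probability tending to one.

Condition on $(X,\Phi)$ with $\lambda(\Phi)\le2\lambda_n$. The vector $(\sqrt{c_k}D_k)_k$ is then a fixed vector $D^0$ plus a sum of independent centered vectors $\zeta_i$, where
$$\zeta_{ik}=\frac{\sqrt{nc_k}}m\{\phi_k(Y_i)-\chi(hk)\phi_k(\Phi_i)\},\qquad|\zeta_i|^2\le CN^{d/2}/n.$$
By the identity $\phi_k^2+\phi_{-k}^2=2$, the covariance matrix $\Gamma$ of this sum has trace
$$q_n=\frac nm\sum c_k(1-\chi(hk)^2)=\sum c_kh^2|k|^2+o(1)=O(1),$$
whatever $\Phi$ is.

For a unit vector $b$, put $p=\sum b_k\sqrt{c_k}\phi_k$. Since $\mathcal P_N$ is invariant under translations,
$$b^\top\Gamma b\le\frac nmE\|p(\cdot+h\epsilon)-p\|_\Phi^2\le\frac nm\lambda(\Phi)^2N^d\,h^2N^2\max c_k\le C\lambda_n^2.$$
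Hence $\|\Gamma\|\to0$, and
$$\operatorname{Var}\Big(\Big|\sum\zeta_i\Big|^2\Big)\le\sum E|\zeta_i|^4+2\operatorname{tr}\Gamma^2\to0.$$
Thus, on the event $\lambda(\Phi)\le2\lambda_n$,
$$Q=|D^0|^2+|D^0|\,o_P(1)+q_n+o_P(1)\ge q_n-o_P(1).$$

*Step 5: the test.* Note that $\alpha\sum c_k\le\sum c_kh^2|k|^2=O(1)$. By (A7), $q_n-(n/m-1)\sum c_k\to\sigma^2$. On the event $\lambda(\Phi)\le2\lambda_n$, Step 4 and (A9) therefore give
$$S(Y)-\frac nm\sum c_k\ \ge\ \Big(S(X)-\sum c_k\Big)+\sigma^2-o_P(1).$$
Off this event, $\lambda(Y)>\lambda_n$, except with vanishing probability.

Reject $y$ if $\lambda(y)>\lambda_n$ or if $S(y)-(n/m)\sum c_k>\sigma^2/2$. By (A8), $X'$ is rejected with probability $\Pr(Z>\sigma/2)+o(1)$, while $Y$ is rejected with probability at least $\Pr(Z>-\sigma/2)-o(1)$. The difference is at least $G(\sigma)-o(1)$. ∎

### A.6. Proof of Theorem 2.

By passing to subsequences, assume that $\sigma_{n*}\to\sigma\in[0,\infty]$.

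Suppose first that $\sigma<\infty$, so that $N=N_*$ satisfies (4). For $w_0(u)=(1-u^{s-2})_+$,
$$\int_0^1w_0(u)^2u^{d+3}\,du=\frac{2(s-2)^2}{(d+4)(s+d+2)(2s+d)}.$$
Substituting this and $\Lambda=1$ in (5) gives $\sigma_{n*}^2$. For $\tau>0$, the function $w_\tau$ is a taper with $w_0\le w_\tau\le(1+\tau)w_0$. Hence $\sigma_n(w_\tau,N_*)\le(1+\tau)\sigma_{n*}$. Theorem 1 and a diagonal choice of $\tau_n$ give the upper bound and its attainment.

If $0<\sigma<\infty$, apply Proposition 2 with $\alpha=0$, $\nu=1$, $N=N_*$ and $v(u)=\min\{R,\,2(u^{2-s}-1)_+\}$. The truncation at $R$ gives
$$\lim\frac1{4n}\sum|k|^{2s}v_k<\frac{\omega_dN_*^{2s+d}}{2n}\int_0^1(u^{2-s}-1)u^{2s+d-1}\,du=L^2.$$
As $R\to\infty$, the ratio $v/(v+2)$ increases to $w_0$, and
$$\frac{\omega_d}2h^4N_*^{d+4}\int_0^1w_0(u)u^{d+3}\,du=\sigma_{n*}^2.$$
Hence $\liminf\delta_n(h)\ge G(\sigma)$.

If $\sigma=\infty$, take $\alpha=0$, $\nu=1$, $v=1_{[0,1]}$ and $N=(R/h^4)^{1/(d+4)}=o(N_*)$. Proposition 2 gives $\liminf\delta_n(h)\ge G\big(\sqrt{\omega_dR/(6d+24)}\big)$. Let $R\to\infty$. ∎

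### A.7. Proof of Theorem 3.

Note that $h_*\ge n^{-5/(8s+4)}$, with equality when $\alpha\le n^{-1/(4s+2)}$.

*Large bandwidths.* Suppose that $h/h_*\to\infty$, and fix $R>0$. In Proposition 2 take
$$v=1_{[0,1]},\qquad N=\max\{2\sqrt\alpha/h,\ (R/h^4)^{1/5}\},\qquad\nu=R/(h^4N^5)\le1.$$
Then $N\to\infty$, $hN\to0$ and $N=o(n)$. Also,
$$\nu N^{2s+1}/n\le C_R\max\{\alpha^{s-2}h^{-2s},\ h^{-(8s+4)/5}\}/n\to0.$$
Since $\alpha\le h^2N^2/4$, the sum defining $\sigma^2$ lies between two fixed positive multiples of $R$. Apply the proposition along subsequences, and let $R\to\infty$.

*Small bandwidths.* Suppose that $h/h_*\to0$. If $\alpha\le n^{-1/(4s+2)}$, use Theorem 2 and discard $n-m$ outputs. Assume from now on that $\alpha>n^{-1/(4s+2)}$.

We use the following case of Theorem 1.1 of Nussbaum (1996). Consider densities on $[0,1]$ with a common positive lower bound and a common Lipschitz constant. A sample of size $n$ and the white noise observation $\sqrt f+(4n)^{-1/2}\dot W$ can then each be converted into the other, by randomizations not depending on $f$, with total variation error tending uniformly to zero. We identify the circle with $[0,1]$. Since $s>3/2$, the sums $\sum|k||\hat f_k|$ and $\sum|k||\hat r_k|$, where $r=\sqrt f$, are bounded over $\mathcal F$.

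Let $N=\sqrt\alpha/(4h)$. Let $w$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
$$u(\xi)=w(\xi/N)\{1/\chi(h\xi)-1\},$$
with $u(\xi)=0$ for $|\xi|>2N$. Then $0\le u\le\alpha/4$, $u(\xi)\le Ch|\xi|$ and $|u''|\le Ch^2$.

Let $M$ be the Fourier multiplier $1+u(k)$. The densities $g=Mf$ are uniformly Lipschitz and at least $a/2$, and
$$n\|g*K_h-f\|_2^2\le Cnh^4N^{4-2s}\le Cnh^{2s}\alpha^{2-s}\to0.$$
So it suffices to produce an approximate sample of size $m$ from $g$. By Nussbaum's theorem, it suffices to pass from $r+(4n)^{-1/2}\dot W$ to $\sqrt g+(4m)^{-1/2}\dot W$.

Split the white noise observation into two independent ones, with $n$ replaced by $n\alpha/2$ and $n(1-\alpha/2)$. Apply $M$ to the second. Since $(1+\alpha/4)^2(1-\alpha)\le1-\alpha/2$, every Fourier coordinate of the resulting noise has variance at most $1/(4m)$. Adding independent Gaussian noise gives exactly $Mr+(4m)^{-1/2}\dot W$.

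It remains to correct the drift by
$$\mathcal N(r)=\sqrt{M(r^2)}-Mr=\frac{\mathcal B(r,r)}{\sqrt{M(r^2)}+Mr},\qquad\mathcal B(r,r')=M(rr')-(Mr)(Mr').$$
The bilinear map $\mathcal B$ has symbol $u(k+l)-u(k)-u(l)-u(k)u(l)$, which is bounded in modulus by $Ch^2|k||l|$. Let $r$ and $\tilde r$ be square roots of members of $\mathcal F$. Young's inequality gives
$$\|\mathcal B(r,r)\|_\infty\le Ch^2,\qquad\|\mathcal B(r-\tilde r,r+\tilde r)\|_2\le Ch^2|r-\tilde r|_1.$$
The denominator of $\mathcal N$ is bounded below, and is Lipschitz in $r$ for the $L^2$ norm. Hence
$$\|\mathcal N(r)-\mathcal N(\tilde r)\|_2\le Ch^2\|r-\tilde r\|_{H^1}.$$

Truncate the first white noise observation at frequency $(n\alpha)^{1/(2s+1)}$. Take the nearest point $\tilde r$ in a sufficiently fine finite $H^1$-net of $\{\sqrt f:f\in\mathcal F\}$. The usual bias and variance calculation gives
$$E\|\tilde r-r\|_{H^1}^2\le C(n\alpha)^{-2(s-1)/(2s+1)}.$$
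Add $\mathcal N(\tilde r)$ to the transformed second observation. The squared total variation distance from the desired law is at most
$$Cm\,E\|\mathcal N(\tilde r)-\mathcal N(r)\|_2^2\le Cnh_*^4(n\alpha)^{-2(s-1)/(2s+1)}.$$
The last expression is a power function of $\alpha$, so it is enough to check it at $\alpha=1$ and at $\alpha=n^{-1/(4s+2)}$. The exponents of $n$ there are
$$\frac3{2s+1}-\frac2s\qquad\text{and}\qquad\frac1{2s+1}\Big(\frac{s-1}{2s+1}-2\Big).$$
Both are negative, which completes the proof. ∎
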